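# Asymptotic Optimality and Uniqueness of Pan-Private BLIP for Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan-Private BLIP, introduced by Alaggan, Cunche, and Gambs for Wi-Fi analytics, is a flipped Bloom filter whose memory is differentially private at every moment. We ask how far another structure with this user-level guarantee can improve on it for membership queries. Fix ε and let $p=1/(1+e^\varepsilon)$. Consider filters for $N$ devices from a large universe, with false-negative rate at most $p$ and false-positive rate at most $p+(1-2p)\gamma$. We prove that, as $\gamma\to0$, the smallest possible release has $(1+o(1))\,h(p)N/\gamma$ bits, where $h$ is the binary entropy. The lower bound allows unlimited internal memory, and a compressed BLIP with one hash function attains it. The optimum is also essentially unique. On random streams, any filter attaining it gives almost the same answers as an array of nearly independent bits addressed by one hash function. Finally, for pure privacy and bounded ε, we determine the optimal memory up to a constant factor for every $\gamma\in(0,1)$. The results are information-theoretic, concern algorithms without a clock, and do not address counting queries.

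**Keywords:** Pan Privacy, Differential Privacy, Bloom Filters, Randomized Response, Lower Bounds.

## 1 Introduction

A sensor that records passing Wi-Fi devices may be seized before it has sanitized its data. For this reason, Alaggan, Cunche, and Gambs [1] proposed Pan-Private BLIP, which starts from an array of random bits and redraws the bits of a device whenever it is seen. The resulting array has the same distribution as a Bloom filter flipped after collection [2]. On empirical grounds, they use a single hash function.

However, one hash function is expensive. To keep the collision probability below $\gamma$ with $N$ devices, the array needs about $N/\gamma$ cells. An ordinary Bloom filter needs $O(N\log(1/\gamma))$ bits. At fixed ε, private set representations built offline need only $O(N)$ bits [15]. One might therefore hope for a better update rule, or for a large private memory from which a short summary is extracted at the end.

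Our main contribution is to show that, for membership queries at nearly optimal error, neither approach improves even the leading constant. For bounded ε, we prove the following.

- **Optimality** (Theorem 3.1). As $\gamma\to0$ over a large universe, every algorithm with a private state must release $(1-o(1))h(p)N/\gamma$ bits, whatever its memory. This is the entropy of BLIP.
- **Uniqueness** (Theorem 3.3). At fixed ε, any filter attaining this bound contains a hash function and a bit array that explain almost all its answers on random streams.
- **Memory** (Corollary 4.2). Under pure privacy, and over a universe of size at least $N/\gamma$, the optimal memory is $\Theta(\lceil N(1-\gamma)/\gamma\rceil)$ for all $\gamma\in(0,1)$. This does not decrease with ε, whereas an offline release needs only $O(\varepsilon^2N)$ bits plus logarithmic terms.

Section 2 defines the model. Section 3 treats the size of the release, and Section 4 treats memory and the offline baseline. Section 5 explains the source of the lower bound, Section 6 reviews related work, and Section 7 concludes. All proofs are in the appendices.

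## 2 Background

### 2.1 Differential Privacy

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. Throughout, $\varepsilon>0$ and

$$p=\frac1{1+e^\varepsilon},\qquad \eta=1-2p .$$

Randomized response flips a bit with probability $p$. When $\delta=0$, the two error probabilities of any test between close distributions sum to at least $2p$, so $p$ is the natural target for both. Logarithms, entropies and Kullback–Leibler divergences (KL) are in base two.

### 2.2 Pan Privacy

Let $U$ be a finite universe of devices and let $N\ge1$ be the capacity.

**Definition 2.1** (Filter). A *filter* has a countable set of states, an initial distribution $\mu_0$, and a Markov kernel $K_x$ that is applied whenever device $x$ is seen. Each state $\sigma$ includes a *seed* $\omega$ that no kernel changes.

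A randomized procedure maps the final state to a *release* of $s$ bits. A query about $x$ is answered, possibly at random, from $x$, the seed and the release. The filter has *memory* $b\in\mathbb N$ if at most $2^b$ states share any one seed.

The seed may hold arbitrary hash functions and is not charged to $s$ or $b$. Running time is unrestricted.

**Definition 2.2** (State privacy). A filter is *$(\varepsilon,\delta)$-state-private* if the following holds. Whenever two streams, each with at most $N+1$ distinct devices, coincide after all occurrences of one device are deleted, the resulting state distributions are $(\varepsilon,\delta)$-close.

This protects a single look at the state. It is implied by user-level pan privacy [1, 5] against one or more intrusions, so our lower bounds apply to all such algorithms.

### 2.3 Bloom Filters

**Definition 2.3** (Accuracy). For $\gamma_+,\gamma_-\ge0$, a filter is *$(\gamma_+,\gamma_-)$-accurate* if, for every device $x$ and every stream with at most $N$ distinct devices other than $x$:

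- if $x$ is absent, the answer is "yes" with probability at most $p+\eta\gamma_+$;
- if $x$ is present, the answer is "no" with probability at most $p+\eta\gamma_-$.

The probabilities include the choice of seed. We write *γ-accurate* for $(\gamma,0)$-accurate.

Pan-Private BLIP with one hash function has a random $f:U\to\{1,\dots,m\}$ as its seed. Its array $B$ starts with independent Bernoulli$(p)$ bits. Seeing $x$ redraws $B[f(x)]$ from Bernoulli$(1-p)$, and a query returns $B[f(x)]$.

One device changes the distribution of at most one cell, so this filter is $(\varepsilon,0)$-state-private [1, Lemma 3.1]. It is $(N/m)$-accurate, because an absent device collides with probability at most $N/m$.

## 3 Size of the Release

### 3.1 Lower Bound

All sources of slack enter through one parameter:

$$\Gamma=\gamma_++\frac{\gamma_-}{\cosh\varepsilon}+\frac N{|U|}+\frac{2\delta}{\eta}.$$

**Theorem 3.1** (Lower bound). *Fix $\varepsilon_0$. Every $(\varepsilon,\delta)$-state-private, $(\gamma_+,\gamma_-)$-accurate filter with $\varepsilon\le\varepsilon_0$ satisfies*

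$$s\ \ge\ (1-o(1))\,\frac{h(p)\,N}{\Gamma}\qquad\text{as }\Gamma\to0 .$$

*The $o(1)$ term depends only on $\Gamma$ and $\varepsilon_0$. No bound on memory is assumed.*

For example, let $\gamma_+=\gamma_-=\delta=0$ and $N=o(|U|)$. The release then needs $(1-o(1))h(p)|U|$ bits, which is the cost of randomized response on the whole universe.

### 3.2 Upper Bound

**Proposition 3.2** (Compressed BLIP). *For fixed ε and $\gamma\to0$, Pan-Private BLIP with a compressed release is $(\varepsilon,0)$-state-private and γ-accurate with $s=(1+o(1))h(p)N/\gamma$.*

The two bounds agree to first order whenever $N/|U|$ and $\delta$ are $o(\gamma)$. This holds for every $N\ge1$.

### 3.3 Uniqueness

Definition 2.1 mentions neither cells nor hashing. Nevertheless, both can be recovered from any optimal filter.

**Theorem 3.3** (Uniqueness). *Fix ε. Consider a sequence of filters as in Theorem 3.1, with $\Gamma\to0$ and $s\le(1+o(1))h(p)N/\Gamma$. Insert any number $T\le N$ of independent uniform devices. From the resulting state, a randomized procedure can compute a function $f:U\to\{1,\dots,m^*\}$ and an array $B\in\{0,1\}^{m^*}$, with $m^*=(1+o(1))N/\Gamma$, such that:*

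1. *The function $f$ is determined by the seed, by coins independent of the state, and by $o(m^*)$ further bits. It maps the uniform distribution on $U$ to within expected total variation $o(1)$ of uniform.*
2. *The distribution of $B$ given $f$ has expected KL divergence $o(m^*)$ from that of $m^*$ independent Bernoulli$(p)$ bits.*
3. *The filter's answer about $y$ equals $B[f(y)]$ with probability $1-o(1)$ in each of three cases: $y$ is uniform in $U$; $y$ is the $i$-th inserted device, for any $i\le T$; or $y$ is uniform in the cell of that device.*

The additional bits in item 1 allow for a filter that stores a hash key outside its seed. Item 3 shows that the devices sharing a cell with an inserted device become false positives, as they do in BLIP.

### 3.4 Limitations

**Queries.** We bound structures that support membership queries. A summary meant only for the t-out-of-n counts of [1] need not support them and is not covered.

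**Model.** Privacy is information-theoretic and covers repeated sightings. As in [1], the state changes only when a device is seen, so there is no clock. Our upper bounds concern one look at the state.

**Convergence.** The $o(1)$ terms in Theorems 3.1 and 3.3 decay very slowly and give no useful numerical bound at, say, $\gamma=0.01$.

## 4 Memory

### 4.1 Arbitrary Accuracy

A filter can release its entire memory, so Theorem 3.1 also bounds $b$. A different argument gives an explicit bound when the error is far from optimal.

**Theorem 4.1** (Memory). *Let $\varepsilon>0$ and $|U|>N$. Every $(\varepsilon,0)$-state-private, $(\gamma_+,\gamma_-)$-accurate filter has*

$$b\ \ge\ h(p)\,(1-\gamma_+-\gamma_-)\,(N+1).$$

**Corollary 4.2** (Optimal memory). *Let $\varepsilon\le\varepsilon_0$, $0<\gamma<1$ and $|U|\ge N/\gamma$. The least memory of an $(\varepsilon,0)$-state-private, γ-accurate filter is $\Theta(\lceil N(1-\gamma)/\gamma\rceil)$, with constants depending only on $\varepsilon_0$. BLIP attains this order, with subsampling when $\gamma>1/2$.*

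### 4.2 Baseline

To isolate the cost of a private state, we compare with a mechanism that sees the whole set before producing its release.

**Proposition 4.3** (Offline release). *For $\varepsilon\le\varepsilon_0$ and $0<\gamma<1$, there is an ε-differentially private mechanism on sets of at most $N+1$ devices whose release is γ-accurate and has*

$$O\Big(\varepsilon^2N+\log\frac{2N}{\eta\gamma}+\log\log(|U|+2)\Big)\text{ bits.}$$

## 5 Discussion

The lower bound comes from two requirements on an insertion. First, a second sighting of $y$ cannot add evidence, because the first has almost exhausted the privacy budget. Inserting $y$ must therefore erase and redraw the answer about $y$. Second, that insertion must preserve almost every other answer. Privacy leaves no spare evidence from which a damaged answer could be repaired, and $N$ insertions may damage only about a fraction $\Gamma$ of the answers.

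This suggests that the answer about $y$ can be changed while disturbing a set of only about $|U|/m$ devices, where $m\approx N/\Gamma$. A sample of $r$ random devices misses this set with probability about $e^{-r/m}$ or more, and then says nothing about $y$. Revealing answers one at a time yields entropy at least $\sum_r h(p)e^{-r/m}\approx h(p)m$.

The difficulty is that damage need not accumulate linearly. A fraction $\Gamma$ of the answers could fluctuate at every step, which may be far more than $1/m$. We smooth these unstable answers with a martingale and show that the best predictor almost ignores them. This step preserves the constant, and its equality case gives Theorem 3.3.

## 6 Related Work

Dwork, Naor, Pitassi, Rothblum, and Yekhanin [5] introduced pan privacy and the idea of redrawing a bit at each sighting. Alaggan, Cunche, and Gambs [1] combined it with BLIP [2]. Mir, Muthukrishnan, Nikolov, and Wright [13] proved error lower bounds that hold with unlimited memory, by continuing a stream from a captured state. We also continue streams from a given state, but we bound the length of the release.

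The closest work is that of Patel, Persiano, Seo, and Yeo [15]. Their offline set representations achieve error $p$ by solving linear systems, and they prove a space lower bound linear in $N$ at fixed ε. Theorem 3.1 shows that these constructions have no pan-private counterpart of comparable size. Their accuracy notion also constrains joint errors, so their lower bound does not conflict with Proposition 4.3.

Without privacy, Carter, Floyd, Gill, Markowsky, and Wegman [3] gave the $N\log(1/\gamma)$ bound. Lovett and Porat [12], Kuszmaul and Walzer [11], and Kuszmaul, Liang, and Zhou [10] studied the extra cost of updates, which is $O(N)$ bits. Dinur, Stemmer, Woodruff, and Zhou [4], and Epasto, Lyu, and Manurangsi [6], showed that privacy can increase the working memory needed for other problems. Hehir, Ting, and Cormode [8] characterized merge rules for flipped bit vectors. Their analysis assumes a bit-vector structure, whereas Theorem 3.3 derives one.

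Our proofs borrow three further ideas:

- Lemma A.1 starts from the reduction to randomized response of Kairouz, Oh, and Viswanath [9].
- Tracking entropy while revealing random coordinates follows Montanari [14] and Raghavendra and Tan [16].
- Proposition 4.3 adapts minimal random coding [7], which Shah, Chen, Ballé, Kairouz, and Theis [17] applied to private mechanisms.

## 7 Conclusion

For membership queries at nearly optimal error and fixed ε, Pan-Private BLIP with one hash function has asymptotically the shortest possible release. Every equally short filter has approximately the same structure on random streams.

The exact trade-off at constant γ remains open, as does the effect of a public clock. For worst-case memory as $\gamma\to0$, our bounds leave a factor $1/h(p)$, which is about 1.05 at $\varepsilon=0.5$ and 1.19 at $\varepsilon=1$.

## A Proof of the Lower Bound

### A.1 Nomenclature

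It suffices to treat an arbitrary sequence of filters with $\varepsilon\le\varepsilon_0$ and $\Gamma\to0$. Then $p$ is bounded away from zero, and all implicit constants depend only on $\varepsilon_0$. Put

$$\theta=\sqrt\Gamma,\qquad \kappa=p^2+(1-p)^2 .$$

Note that $\kappa\ge1/2$ and $(1-\kappa)/\kappa=1/\cosh\varepsilon$.

Let $K$ be the average of the kernels $K_x$. Let $\sigma_0,\sigma_1,\dots$ be the chain with kernel $K$, and let $\mu_t=\mu_0K^t$. Write $a_x(\sigma)$ for the probability that a release from state $\sigma$ leads to "yes" about $x$. Put $q_x(\sigma)=\mathbf 1[a_x(\sigma)\ge1/2]$.

### A.2 From Privacy to Hidden Bits

**Lemma A.1.** *Let $x\in U$, $0\le i\le N$ and $j\in\{1,2\}$. There is a function $g$ with values in $[0,1]$ and $\mathbb E_{\mu_i}g=p$ such that $\mu_iK_x^j$ is within total variation $\delta$ of*

$$\Big(1+\eta\,\frac{g-p}{p(1-p)}\Big)\mu_i. \tag{1}$$

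*Moreover, let $i\le t\le N$. Given the chain, draw $Z\sim\mathrm{Bernoulli}(g(\sigma_i))$ and $Y\sim\mathrm{Bernoulli}(a_x(\sigma_t))$ independently. Then $\Pr[Z\ne Y]\le\kappa\Gamma$.*

*Proof.* By privacy and averaging, $\mu_i$ and $\mu_iK_x^j$ are close. Clip the latter pointwise to $[e^{-\varepsilon}\mu_i,e^\varepsilon\mu_i]$. This adds mass at most $\delta$ and removes mass at most $\delta$. Restore total mass one within these intervals, by only adding or only removing mass. The result is within total variation $\delta$ of $\mu_iK_x^j$. It has the form (1) because $e^\varepsilon=1+\eta/p$ and $e^{-\varepsilon}=1-\eta/(1-p)$.

Since $\mathbb E|g-p|\le2p(1-p)$, the same construction shows that any two close distributions are within total variation $\eta+\delta$.

Let $u=\Pr[Y=0\mid Z=1]$ and $v=\Pr[Y=1\mid Z=0]$. Then $\Pr[Y=1]=p+(1-p)v-pu$. The random stream contains $x$ with probability at most $N/|U|$. When it does, compare it with the stream from which $x$ is deleted. Accuracy gives

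$$(1-p)v-pu\le\eta\gamma_++\eta N/|U|+\delta .$$

Replacing $\mu_i$ by (1) amounts to giving $Z$ mean $1-p$ while keeping the distribution of $\sigma_i$ given $Z$. The probability of $Y=0$ becomes $p+(1-p)u-pv$. Accuracy on streams containing $x$ therefore gives

$$(1-p)u-pv\le\eta\gamma_-+\delta .$$

Add these inequalities with weights $\kappa$ and $1-\kappa$. The left side equals $\eta((1-p)v+pu)=\eta\Pr[Z\ne Y]$, and the right side is at most $\eta\kappa\Gamma$. ∎

For $g,a\in[0,1]$ and $q=\mathbf 1[a\ge1/2]$, the quantity $g(1-a)+(1-g)a$ is at least each of $|g-a|$, $|a-q|$ and $|g-q|/2$. Taking $t=i$ in the lemma gives

$$\mathbb E_{\mu_i}|g-q_x|\le2\Gamma,\qquad \mathbb E_{\mu_i}|a_x-q_x|\le\Gamma,\qquad |\mathbb E_{\mu_i}q_x-p|\le2\Gamma. \tag{2}$$

### A.3 From the Stream to One Insertion

Define $M_t(\sigma,x)=(K^{N-t}a_x)(\sigma)$. For each $x$, the sequence $M_t(\sigma_t,x)$ is a martingale in $[0,1]$. By Lemma A.1 with $i=0$ and $t=N$,

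$$\sum_{t<N}\mathbb E(M_{t+1}-M_t)^2=\mathbb EM_N^2-\mathbb EM_0^2\le\mathbb E\,M_0(1-M_0)\le\kappa\Gamma .$$

Fix a $t<N$ whose term, averaged over $x$, is at most $\kappa\Gamma/N$. Write $\mu=\mu_t$.

Consider the function that is 0 on $[0,\theta]$, is 1 on $[1-\theta,1]$, and is linear in between. Applying it to $M_t$ and $M_{t+1}$ defines $\varphi^-$ and $\varphi^+$ respectively. Put

$$d(\sigma,\sigma')=\mathbb E_x\big(\varphi^+(\sigma',x)-\varphi^-(\sigma,x)\big)^2 .$$

For $\sigma\sim\mu$, uniform $y$ and $\sigma'\sim K_y(\sigma,\cdot)$, we have

$$\mathbb E\,d(\sigma,\sigma')\le\frac{\kappa\Gamma}{(1-2\theta)^2N}. \tag{3}$$

Let $\mathrm{Bad}(\sigma)$ be the set of $x$ for which $\varphi^-(\sigma,x)$ or $\varphi^+(\sigma,x)$ differs from $q_x(\sigma)$. We claim that

$$\beta:=\Pr_{\sigma\sim\mu,\,x}[x\in\mathrm{Bad}(\sigma)]=O(\theta). \tag{4}$$

Indeed, Lemma A.1 and (2) give $\mathbb E_{\mu_i}|M_i-q_x|\le3\Gamma$ for every $i\le N$. A difference requires $|M_i-q_x|>\theta$, which has $\mu_i$-probability at most $3\theta$. For $i=t+1$, we transfer this bound to $\mu_t$ using the closeness of $\mu_t$ and $\mu_{t+1}$.

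Let $\mu_y^z$ be $\mu$ conditioned on $q_y=z$.

**Lemma A.2** (Insertion redraws the bit). *For all $y$ and $z\in\{0,1\}$, the distribution $\mu_y^zK_y$ is within total variation $O(\Gamma)$ of $\nu_y=p\mu_y^0+(1-p)\mu_y^1$.*

*Proof.* Error terms are in $\ell_1$ norm. Put $D=\mu_y^1-\mu_y^0$. By (1), (2) and $\delta\le\eta\Gamma$,

$$\mu K_y=\mu+\eta D+O(\eta\Gamma),\qquad \mu K_y^2=\mu+\eta D+O(\eta\Gamma).$$

Applying $K_y$ to the first identity gives $\eta DK_y=\mu K_y^2-\mu K_y+O(\eta\Gamma)=O(\eta\Gamma)$. Thus $\mu_y^0K_y$ and $\mu_y^1K_y$ are within $O(\Gamma)$ of each other. They are therefore within $O(\Gamma)$ of their mixture $\mu K_y$, which equals $\nu_y+O(\Gamma)$. ∎

### A.4 From One Insertion to a Coupling

Set $m=(1-C\theta)N/\Gamma$ for a sufficiently large constant $C$. Note that $m\to\infty$.

**Lemma A.3.** *There is a joint distribution of a uniform device $y$, states $\sigma^0,\sigma^1$, and a finite walk $w_0,\dots,w_k$ of states with a common seed, such that:*

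1. *Given $y$, the state $\sigma^z$ has distribution $\mu_y^z$.*
2. *With probability $1-O(\Gamma)$, the endpoints of the walk are $\sigma^0$ and $\sigma^1$ in some order.*
3. *$\mathbb E\sum_{i\ge1}d(w_{i-1},w_i)\le1/m$.*
4. *For every $F\ge0$, $\mathbb E\sum_iF(w_i,y)=O(\mathbb E_{\sigma\sim\mu,\,y}F(\sigma,y))$.*

*Proof.* Put $\pi_0=1-p$ and $\pi_1=p$. Let $d_z$ be the expectation in (3) with $\sigma\sim\mu_y^z$. By (2), (3) and the choice of $C$,

$$\pi_0d_0+\pi_1d_1\le\kappa/m=(\pi_0^2+\pi_1^2)/m .$$

Choose $z$ with $d_z\le\pi_z/m$. For either value of $z$, we have $\nu_y=(1-\pi_z)\mu_y^z+\pi_z\mu_y^{1-z}$.

Draw $w_0=\sigma^z\sim\mu_y^z$ and repeatedly propose a step of $K_y$. Accept a proposed state $w$ with probability $\min\{1,\nu_y(w)/(\mu_y^zK_y)(w)\}$. A rejection ends the walk in failure. An accepted state with $q_y=1-z$ ends it in success.

By induction, the sub-probability distribution of the state from which step $i$ is proposed is at most $(1-\pi_z)^{i-1}\mu_y^z$. That of the accepted state $w_i$ is at most $(1-\pi_z)^{i-1}\nu_y$. Summing over $i$ gives items 3 and 4. With Lemma A.2, it also bounds the failure probability by $O(\Gamma)/\pi_z$.

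The sub-probability distribution of the successful endpoint is at most $\mu_y^{1-z}$. Use that endpoint as $\sigma^{1-z}$. On failure, draw $\sigma^{1-z}$ from the normalized remainder of $\mu_y^{1-z}$. ∎

Let $J$ be the set of $x$ with $|\varphi^+(w_i,x)-\varphi^-(w_{i-1},x)|=1$ for some $i$, and let $\rho=|J|/|U|$. By item 3, $\mathbb E\rho\le1/m$.

### A.5 From the Coupling to Prediction

Let $\tau\to0$ sufficiently slowly as a function of $\Gamma$, and put $R=\lceil m/\sqrt\tau\,\rceil$. Draw $X=(x_1,\dots,x_R)$ uniformly from $U^R$ and $u_1,\dots,u_R$ uniformly from $[0,1]$, independently of everything else. For $c\in\{-,+\}$, define *labels* and *masked labels* by

$$L_i^c(\sigma)=\mathbf 1\big[u_i\le\tau+(1-2\tau)\varphi^c(\sigma,x_i)\big],\qquad \bar L_i(\sigma)=L_i^c(\sigma)\,\mathbf 1[x_i\notin\mathrm{Bad}(\sigma)] .$$

Masked labels do not depend on $c$. In the *reference experiment*, $\sigma\sim\mu$, the sign $c$ is uniform, and $L_i=L_i^c(\sigma)$. For $0\le r<R$, define

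$$\psi_r=\Pr[L_{r+1}=1\mid\omega,x_{\le r+1},L_{\le r}],\qquad \bar\psi_r=\Pr[\bar L_{r+1}=1\mid\omega,x_{\le r+1},\bar L_{\le r}] .$$

We regard these as fixed functions of a seed, $r$ labeled devices and a query device. They are symmetric in the labeled devices, and $\psi_r\in[\tau,1-\tau]$. Put $e_r^2=\mathbb E(\psi_r-\bar\psi_r)^2$.

**Lemma A.4** (Unstable answers hardly matter). $\ \sum_{r<R}e_r^2\le3R\,(h(\beta)+\beta)$.

*Proof.* Let $D=(L_i-\bar L_i)_{i\le R}$, so that $H(D)\le Rh(\beta)$. Let $\psi_r^*$ and $\bar\psi_r^*$ be the two predictions when $X$ and $D$ are also given. The chain rule gives

$$\sum_{r<R} I(L_{r+1};D\mid\omega,X,L_{\le r})\le H(D).$$

By Pinsker's inequality, $\sum_r\mathbb E(\psi_r-\psi_r^*)^2\le Rh(\beta)/2$. The same holds for the masked labels. Given $D$, the two label sequences determine each other, so $\psi_r^*-\bar\psi_r^*=D_{r+1}$. This has mean square at most $\beta$. Combining the three differences proves the lemma. ∎

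Now take the coupling of Lemma A.3. Let $\psi_r^z$ be $\psi_r$ evaluated at the seed and labels of $\sigma^z$, with query device $y$. Both values of $z$ use the same $x_i$, $u_i$ and uniform $c$. Let $A_r$ be the event that $x_1,\dots,x_r\notin J$.

**Lemma A.5.** $\ \mathbb E\big[\mathbf 1_{A_r}|\psi_r^1-\psi_r^0|\big]=O\big(\Gamma+\tau^2+\exp(\tau^{-4})\,e_r\big)$.

*Proof.* For a state $\sigma$ and a label vector $l$, let $\Delta_\sigma(l)$ be the absolute difference between $\psi_r$ on $l$ and $\bar\psi_r$ on $l$ masked by $\mathrm{Bad}(\sigma)$. Averaging over the samples only, put

$$F(\sigma,y)^2=\sum_c\mathbb E\,\Delta_\sigma(L^c(\sigma))^2 .$$

Then $\mathbb E_{\sigma\sim\mu,\,y}F\le\sqrt2\,e_r$.

Fix $y$ and the walk, and let $(\sigma,\sigma')$ be one of its steps. Define a hybrid vector $L^*$ by $L_i^*=L_i^+(\sigma')$ if $x_i\in\mathrm{Bad}(\sigma)$, and $L_i^*=L_i^-(\sigma)$ otherwise.

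Masking $L^*$ by $\mathrm{Bad}(\sigma)$ gives $\bar L(\sigma)$. On $A_r$, masking it by $\mathrm{Bad}(\sigma')$ gives $\bar L(\sigma')$. Indeed, outside both bad sets, $\varphi^-(\sigma,x_i)$ and $\varphi^+(\sigma',x_i)$ are Boolean, and they agree because $x_i\notin J$. Therefore, on $A_r$,

$$\big|\bar\psi_r(\bar L(\sigma))-\bar\psi_r(\bar L(\sigma'))\big|\le\Delta_\sigma(L^*)+\Delta_{\sigma'}(L^*).$$

The $\chi^2$ divergence between labels with parameters $\varphi$ and $\varphi'$ is at most $(\varphi-\varphi')^2/\tau$. Hence the likelihood ratio of $(x_{\le r},L^*)$, with respect to either $(x_{\le r},L^-(\sigma))$ or $(x_{\le r},L^+(\sigma'))$, has second moment at most $(1+d(\sigma,\sigma')/\tau)^r$. By Cauchy–Schwarz, the right side above has expectation at most

$$\exp\Big(\frac{r\,d(\sigma,\sigma')}{2\tau}\Big)\big(F(\sigma,y)+F(\sigma',y)\big).$$

Discard walks that fail or whose total $d$ exceeds $1/(\tau^2m)$. They have probability $O(\Gamma)+\tau^2$. On the other walks the exponential is at most $\exp(\tau^{-4})$. Sum over the steps and apply item 4 of Lemma A.3. Finally, replacing $\bar\psi_r$ by $\psi_r$ at the two endpoints costs $O(e_r)$, since $\mu_y^z\le O(1)\mu$. ∎

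### A.6 From Prediction to Entropy

Let $H_r=\mathbb E\,h(\psi_r)$ in the reference experiment. Define the nonnegative quantity

$$S_r=\mathbb E\Big[\mathbf 1_{A_r}\big((\psi_r^0-p)^2+|\psi_r^1-\psi_r^0|\big)\Big]+\mathbb E\Big[\mathbf 1_{A_r^c}\big(p(1-\psi_r^1)+(1-p)\psi_r^0\big)\Big].$$

**Lemma A.6.** *There are $\alpha_r\ge0$ with $\sum_{r<R}\alpha_r=o(m)$ such that*

$$H_r\ge h(p)\Pr[A_r]+S_r-\alpha_r. \tag{5}$$

*Proof.* Let $\ell(1,\psi)=\log(1/\psi)$ and $\ell(0,\psi)=\log(1/(1-\psi))$. On $[\tau,1-\tau]$, these functions are $(2/\tau)$-Lipschitz and at most $\log(1/\tau)$.

We have $H_r=\mathbb E\,\ell(L_{r+1},\psi_r)$. The label $L_{r+1}$ differs from $q_{x_{r+1}}(\sigma)$ with probability at most $\tau+\beta$. By (2) and (4),

$$H_r\ge\mathbb E\big[p\,\ell(1,\psi_r^1)+(1-p)\,\ell(0,\psi_r^0)\big]-O\big((\tau+\theta)\log(1/\tau)\big).$$

On $A_r$, replace $\psi_r^1$ by $\psi_r^0$ and use $p\,\ell(1,\psi)+(1-p)\ell(0,\psi)\ge h(p)+(\psi-p)^2$. Off $A_r$, use $\ell(z,\psi)\ge|z-\psi|$. Lemma A.5 bounds both the cost of the replacement and the term $|\psi_r^1-\psi_r^0|$ in $S_r$. This gives (5) with

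$$\alpha_r=O\Big((\tau+\theta)\log(1/\tau)+\tau^{-1}\big(\Gamma+\exp(\tau^{-4})\,e_r\big)\Big).$$

By Lemma A.4, the average of the $e_r$ is $O(\sqrt{h(\beta)})$, and $\beta=O(\sqrt\Gamma)$ regardless of $\tau$. Since $R=O(m/\sqrt\tau)$, the $\alpha_r$ sum to $o(m)$ when $\tau\to0$ slowly enough. ∎

*Proof of Theorem 3.1.* For $1\le R'\le R$, the inequality $(1-\rho)^{R'}\le1/(1+R'\rho)$ and Jensen's inequality give

$$\sum_{r<R'}\Pr[A_r]=\mathbb E\sum_{r<R'}(1-\rho)^r\ \ge\ \mathbb E\frac1{\rho+1/R'}\ \ge\ \frac1{1/m+1/R'}. \tag{6}$$

Hence, whenever $R'/m\to\infty$,

$$H(L_{\le R'}\mid\omega,X)=\sum_{r<R'}H_r\ge(1-o(1))\,h(p)\,m. \tag{7}$$

On the other hand, by (2) and (4), the answer about $x_i$ computed from a release differs from $L_i$ with probability at most $\Gamma+\beta+\tau$. Fano's inequality gives

$$\sum_{r<R}H_r\le s+R\,h(\Gamma+\beta+\tau)=s+o(m). \tag{8}$$

Combining (7) and (8) proves the theorem. ∎

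## B Proof of Uniqueness

We keep the notation of Appendix A. Now $p<1/2$ is fixed, and constants may depend on it.

### B.1 The Equality Case

Assume $s\le(1+o(1))h(p)m$. By (5), (6) and (8),

$$\sum_{r<R}S_r=o(m),\qquad \sum_{r<R}\Pr[A_r]\le(1+o(1))m .$$

The variable $V=m(\rho+1/R)$ thus satisfies $\mathbb EV\le1+o(1)$ and $\mathbb E[1/V]\le1+o(1)$. It follows that $\mathbb E[(V-1)^2/V]=o(1)$, so

$$m\rho\to1\quad\text{in probability.} \tag{9}$$

Choose $\lambda\to0$ so slowly that $\sum_r(S_r+\alpha_r)\le\lambda^6m$, $\lambda^6m\ge1$ and $H_0\le h(p)+\lambda^3$. The last condition can be met because $H_0\le h(\mathbb E\psi_0)=h(p)+o(1)$.

Call $r$ *good* if $S_r+\alpha_r\le\lambda^3$. At most $\lambda^3m$ indices are not good, so there is a good $r'\in[\lambda m,2\lambda m]$. Since $\Pr[A_{r'}]\ge1-r'/m$, inequality (5) gives

$$H_0-H_{r'}\le(1+O(\lambda^2))\,h(p)\,r'/m .$$

The differences $H_r-H_{r+1}$ are conditional mutual informations and are therefore nonnegative. By Markov's inequality, at least $\lambda^{3/2}m/2$ indices $r<r'$ satisfy

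$$H_r-H_{r+1}\le(1+\sqrt\lambda)\,h(p)/m. \tag{10}$$

Among them, fix one with $r\ge\lambda^2m$ for which both $r$ and $r+1$ are good.

### B.2 From Equality to Pairs of Devices

Given $y$, draw an independent bit $Z$ with mean $\mathbb E_\mu q_y$, and set $\sigma=\sigma^Z$. Then $\sigma\sim\mu$ independently of $y$, as in the reference experiment.

Put $W=(\omega,x_{\le r},L_{\le r})$ and $x=x_{r+1}$. Write $L_x$ for the label of $x$ and $L_y$ for a new label of $y$. Let

$$\psi=\psi_r^Z=\Pr[L_y=1\mid W,y],\qquad \psi'=\psi_{r+1}^Z=\Pr[L_y=1\mid W,x,L_x,y].$$

The events "only sample $i$ lies in $J$", for $i\le r+1$, are disjoint and symmetric. Hence

$$\mathbb E\big[\mathbf 1_{A_r}\mathbf 1[x\in J]\,|\psi'-Z|\big]\le\frac{2S_{r+1}}{r+1}\le\frac{2\lambda}m. \tag{11}$$

Also $\Pr[A_r]\to1$ and $S_r\to0$, so $\psi\to p$ in probability. Choose $\zeta\to0$ sufficiently slowly, and define the event

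$$E=\{|\psi-p|\le\zeta\ \text{ and }\ |\psi'-Z|\le\zeta\}.$$

Let $\mathcal G$ consist of the coupling, $Z$, $c$ and the first $r$ samples. By (9), (11) and Markov's inequality, $\Pr[E\mid\mathcal G]\ge(1-o(1))/m$ with probability $1-o(1)$. Averaging gives

$$\Pr[E\mid W,y]\ge(1-o(1))/m\quad\text{with probability }1-o(1). \tag{12}$$

It also gives $\Pr[E,Z=1]\ge(p-o(1))/m$ and $\Pr[E,Z=0]\ge(1-p-o(1))/m$.

Let $\mathcal K$ be the KL divergence of Bernoulli$(\psi')$ from Bernoulli$(\psi)$. Then $\mathbb E\mathcal K=H_r-H_{r+1}$. On $E$, it equals $\log(1/p)+o(1)$ if $Z=1$, and $\log(1/(1-p))+o(1)$ if $Z=0$. Thus $E$ alone contributes at least $(1-o(1))h(p)/m$ to the expectation. By (10),

$$\mathbb E[\mathbf 1_{E^c}\mathcal K]=o(1/m). \tag{13}$$

Given $W$, call a device *typical* if a new label of it has conditional mean within $\zeta$ of $p$. Call two devices *linked* if new labels of them differ with conditional probability at most $\zeta$. We claim that

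$$\Pr[E,\ x\text{ and }y\text{ are not linked}]=o(1/m). \tag{14}$$

The quantity $\mathbb E[\mathcal K\mid W,x,y]$ is the mutual information of the two labels given the value of $W$. It is symmetric in $x$ and $y$. Atypical $y$ contribute $o(1/m)$ to its expectation by (13), so atypical $x$ do as well. Since $\mathcal K=\Omega(1)$ on $E$, we get $\Pr[E,\ x\text{ atypical}]=o(1/m)$.

Now suppose both devices are typical. According to $L_x$, the prediction $\psi'$ takes values $\psi'_0$ and $\psi'_1$, with probabilities $1-p+O(\zeta)$ and $p+O(\zeta)$. Its mean is $p+O(\zeta)$. Call a value *extreme* if it is within $\zeta$ of 0 or 1.

- If neither value is extreme, $E$ cannot occur.
- If exactly one is extreme, the mean condition forces the other to be at distance $\Omega(1)$ from $\psi$. Then $\mathbb E[\mathbf 1_{E^c}\mathcal K\mid W,x,y]=\Omega(1)$. By (13), such triples $(W,x,y)$ have probability $o(1/m)$.
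- If both are extreme, the mean condition forces $\psi'_0\le\zeta$ and $\psi'_1\ge1-\zeta$, because $p\notin\{0,1,1-p\}$. The devices are then linked.

This proves (14).

### B.3 From Pairs to Cells

Given $W$, let the *ball* of $y$ be the set of devices linked to it. By (12) and (14), there is $\zeta'\to0$ such that, with probability $1-o(1)$, the device $y$ is typical and its ball has density at least $(1-\zeta')/m$. Call such a device *heavy*.

Choose a maximal family of heavy devices with pairwise disjoint balls, and call them *centers*. Their number $n$ is at most $m^*:=\lceil m/(1-\zeta')\rceil$. Define $f$ as follows:

- Map the ball of the $i$-th center to $i$.
- Map every other heavy device to the index of a center whose ball meets its own.
- Map all remaining devices to 1.

Let $B[i]$ be a new label of the $i$-th center for $i\le n$, and an independent Bernoulli$(p)$ bit for $i>n$.

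By the triangle inequality, a new label of a heavy $y$ differs from $B[f(y)]$ with conditional probability at most $2\zeta$. Hence, for uniform $y$,

$$\Pr[L_y\ne B[f(y)]]=o(1),\qquad \Pr[q_y(\sigma)\ne B[f(y)]]=o(1). \tag{15}$$

The function $f$ is determined by the seed, the independent devices $x_{\le r}$, and the $r=o(m)$ bits $L_{\le r}$.

Apply (7) to a new sample labeled from the same $(\sigma,c)$. Conditioning also on $x_{\le r}$ does not change its entropy. Each new label can be predicted from $(W,B_{\le n})$ with error $o(1)$. If $R'/m\to\infty$ slowly enough, Fano's inequality gives

$$H(B_{\le n}\mid W)\ge(1-o(1))h(p)m-r=(1-o(1))h(p)m .$$

The centers are typical, so the expected cross-entropy of $B_{\le n}$ relative to independent Bernoulli$(p)$ bits is $(h(p)+o(1))\,\mathbb En$. Cross-entropy is at least entropy, and $n\le m^*$. Therefore $\mathbb En=(1-o(1))m^*$, and the expected KL divergence given $W$ is $o(m)$.

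Convexity of KL gives item 2. Each of the first $n$ cells has density at least $1/m^*$, which completes item 1.

So far the procedure starts from $\sigma_t$. To start from $\sigma_T$, first sample $\sigma_t$ from its conditional distribution given $\sigma_T$. By Lemma A.1 with $i=0$, the answers at times $t$ and $T$ each agree with the same hidden bit except with probability $\Gamma$. With (2) and (15), this proves item 3 for a uniform $y$. It also covers a uniform member of the cell of that $y$, which is again uniform in $U$.

Finally, replacing the $i$-th inserted device by another takes two neighboring steps. Conditioning on its being $y$ therefore raises the probability of any event from $P$ to at most $e^{2\varepsilon}P+(1+e^\varepsilon)\delta$. Averaging over $y$ transfers both error bounds to the inserted device and its cell. ∎

## C Proofs for Memory

*Proof of Theorem 4.1.* Fix distinct devices $x_0,\dots,x_N$. By repeated use of privacy, every stream over them gives a state distribution between $e^{-\varepsilon(N+1)}\mu_0$ and $e^{\varepsilon(N+1)}\mu_0$. In particular, the support of $\mu_0$ is closed under their kernels. We work on this support.

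For $0\le r\le N+1$, let $P_r$ be the average of the identity and $K_{x_0},\dots,K_{x_{r-1}}$. For each seed, this is a finite aperiodic chain. It has no transient states, since $\mu_0P_r^T\ge e^{-\varepsilon(N+1)}\mu_0$ for all $T$.

Let $\Pi_r$ be the partition into closed communicating classes of $P_r$. Then $\Pi_0$ consists of singletons, $\Pi_{r+1}$ is coarser than $\Pi_r$, and every class has at most $2^b$ states.

Fix $r\le N$ and put $\nu=\mu_0K_{x_r}$. By accuracy, the query $x_r$ distinguishes $\nu P_r^T$ from $\mu_0P_r^T$ with advantage at least $\eta(1-\gamma_+-\gamma_-)$. As $T\to\infty$, the kernel $P_r^T$ converges to resampling within each class of $\Pi_r$. So some union $G$ of these classes satisfies

$$\nu(G)-\mu_0(G)\ge\eta(1-\gamma_+-\gamma_-).$$

Each class $C$ of $\Pi_{r+1}$ is closed under $K_{x_r}$, so $\nu(C)=\mu_0(C)$. Put $w=\mu_0(G\mid C)$. Privacy, applied to $G\cap C$ and to $C\setminus G$, gives

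$$\nu(G\cap C)-\mu_0(G\cap C)\le\mu_0(C)\,\eta\min\Big\{\frac wp,\frac{1-w}{1-p}\Big\}\le\mu_0(C)\,\eta\,\frac{h(w)}{h(p)} .$$

The last step uses the concavity of $h$. Summing over $C$ shows that, under $\mu_0$,

$$H(\Pi_r\mid\Pi_{r+1})\ge H(\mathbf 1_G\mid\Pi_{r+1})\ge h(p)(1-\gamma_+-\gamma_-).$$

The left sides sum over $r=0,\dots,N$ to $H(\Pi_0\mid\Pi_{N+1})\le b$. ∎

*Proof of Corollary 4.2.* Here $\Gamma\le2\gamma$. Theorem 3.1 gives the lower bound when γ is below a constant depending on $\varepsilon_0$, and Theorem 4.1 gives it otherwise. Theorem 4.1 also shows that $b\ge1$.

For $\gamma\le1/2$, use BLIP with $\lceil N/\gamma\rceil$ cells. For $\gamma>1/2$, put $a=1-\gamma$. Let the seed select each device independently with probability $2a$, and run BLIP on the selected devices with $m=\lceil4aN\rceil$ cells. For an unselected device, answer "yes" with probability $1-p$.

The false-negative rate is $p$. An absent device is selected and has no collision with probability at least $2a(1-2aN/m)\ge a$. The false-positive rate is therefore at most $p+\eta\gamma$. ∎

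## D Proofs of the Upper Bounds

*Proof of Proposition 3.2.* Take $m=\lceil N/(\gamma-\gamma^2)\rceil$ and $\zeta=(N+1)/m+m^{-1/3}=o(1)$. Given the hash function, the cells are independent and the expected number of ones is at most $pm+N+1$. By Hoeffding's inequality, there are more than $(p+\zeta)m$ ones with probability at most $\exp(-2m^{1/3})$. For small γ, this is at most $\eta\gamma^2$.

In that event, release a symbol meaning "answer yes to everything". Otherwise, release the index of the array among the at most $2^{mh(p+\zeta)}$ possibilities. The false-negative rate is at most $p$, and the false-positive rate is at most $p+\eta N/m+\eta\gamma^2\le p+\eta\gamma$. ∎

*Proof of Proposition 4.3.* Put $n=N+1$, $\zeta=p\eta\gamma/11$ and $\varepsilon'=\varepsilon-4\zeta>0$. Let $P_S$ be the distribution on $\{0,1\}^U$ obtained by applying $\varepsilon'$-randomized response to the indicator of $S$. Define

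$$V_S=\min\{P_S/P_\emptyset,\ Q\},\qquad Q=\exp\Big(n\eta\varepsilon+\varepsilon\sqrt{2n\ln(1/\zeta)}\Big).$$

Under $P_S$, the variable $\ln(P_S/P_\emptyset)$ is a sum of at most $n$ independent terms $\pm\varepsilon'$, with mean at most $n\eta\varepsilon$. By Hoeffding's inequality, the measure $V_SP_\emptyset\le P_S$ has mass at least $1-\zeta$.

Draw $M$ words $c^1,\dots,c^M$ from $P_\emptyset$. Consider the functions $V_S(c)$ and $V_S(c)c_x$, for $|S|\le n$ and $x\in U$. There are at most $(|U|+1)^{n+1}$ of them, each with values in $[0,Q]$ and mean at most one. By Bernstein's inequality, each empirical mean errs by more than $\zeta$ with probability at most $2\exp(-M\zeta^2/(3Q))$. We can therefore fix a codebook with

$$M=O\big(Q\zeta^{-2}n\log(|U|+1)\big)$$

for which all these errors are at most $\zeta$.

On input $S$, release an index $j$ with probability proportional to $V_S(c^j)$. Neighboring sets change the weights by a factor of at most $e^{\varepsilon'}$. They change the normalizer by a factor of at most $(1+\zeta)/(1-2\zeta)\le e^{4\zeta}$. The release is thus ε-differentially private.

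The probability that $c_x^j=1$ is within $4\zeta/(1-2\zeta)\le6\zeta$ of $P_S[c_x=1]$. Randomized response at $\varepsilon'$ errs with probability at most $p+\zeta$, so the answer $c_x^j$ errs with probability at most $p+7\zeta$.

Replace this answer by "yes" with probability $7\zeta/p$. The false-negative rate becomes at most $p$, and the false-positive rate at most $p+11\zeta/p=p+\eta\gamma$. Since $\eta\le\varepsilon/2$, the length $\lceil\log M\rceil$ satisfies the stated bound. ∎
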